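# The Deep Neural Tangent Kernel in High Dimensions: From Triple Descent to a Cascade of Peaks

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of an overparameterized model need not decrease with its size. For the Neural Tangent Kernel of a network with one hidden layer, Adlam and Pennington found a second peak far beyond the interpolation threshold, and they conjectured that such multi-scale behavior extends to other architectures. We show that one more hidden layer makes the number of scales unbounded. We study ridge regression with the full tangent kernel of a network with $L\ge2$ hidden layers of width $n$, trained on $m$ spherical inputs in dimension $d$, where $d^\kappa\ll m\ll d^{\kappa+1}$. With the data held fixed, the test error has a peak at each width $n\asymp m/d^k$ with $0\le k\le\kappa/2$. All of these peaks lie in the overparameterized regime. We compute the exact limiting shape of each one at every depth, and we prove that the error returns to its infinite-width value between them. For suitable activations, arbitrarily many of the peaks are arbitrarily tall.

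## 1 Introduction

Neural networks are routinely given many more parameters than training samples. In the double descent picture (Belkin et al., 2019), further growth is harmless once the parameter count $p$ is well above the sample size $m$.

Adlam & Pennington (2020) showed that this picture is incomplete. They analyzed ridge regression with the Neural Tangent Kernel (NTK; Jacot et al., 2018) of a one-hidden-layer network whose width $n$ and input dimension $d$ are proportional to $m$, and found a peak at $p\asymp m^2$. Combining it with the peak of a different kernel at $p\asymp m$, they inferred a *triple descent* curve. Their work raises the basic question for a multi-scale theory: how many scales does a single architecture have, and where are they?

We answer this question for the NTK of deep fully-connected networks. The range between $p=m$ and $p=m^2$ contains a cascade of peaks, at
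$$p\asymp m^2,\quad m^2/d^2,\quad m^2/d^4,\ \dots$$
Their number grows with $\log m/\log d$ and is the same at every depth $L\ge2$. For example, when $m=d^{6.5}$ the test error rises and falls at each of the following scales.

| | interpolation | $k=3$ | $k=2$ | $k=1$ | $k=0$ |
|---|---|---|---|---|---|
| width $n$ | $d^{3.25}$ | $d^{3.5}$ | $d^{4.5}$ | $d^{5.5}$ | $d^{6.5}$ |
| parameters $p$ | $d^{6.5}$ | $d^{7}$ | $d^{9}$ | $d^{11}$ | $d^{13}$ |

The peaks with $k\ge2$ cannot be found by counting parameters. At those widths no layer has of order $m$ weights or neurons.

### 1.1 Our Contributions

1. We prove that the test error of one kernel, on one isotropic data distribution, has $\lfloor\kappa/2\rfloor+1$ peaks in the width beyond the interpolation threshold.
2. We derive the exact asymptotic training and test error across each of these peaks, at any fixed depth.
3. We show that for $n\gg d^{\lceil\kappa/2\rceil}$ these scales and the interpolation threshold are the only ones at which finite width changes the limiting error.
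4. We show that all peaks with $k\ge1$ can be made arbitrarily tall simultaneously.

### 1.2 Related Work

Exact asymptotics for random features were obtained by Mei & Montanari (2022) at proportional scaling and by Hu et al. (2024) at polynomial scaling. For the first-layer NTK of a one-hidden-layer network, Ghorbani et al. (2021) found the approximation error, and Montanari & Zhong (2022) showed that the test error matches its infinite-width value once $p$ exceeds $m$ by logarithmic factors. Benigni & Paquette (2025) computed the spectrum of that kernel when $n\asymp d$ and $p\asymp m$. For deep networks at proportional scaling, Fan & Wang (2020) computed the NTK spectrum, and Schröder et al. (2023) studied the error of last-layer regression.

Multiple descent in the *sample size* is well established (Liang et al., 2020; d'Ascoli et al., 2020; Misiakiewicz, 2022). Many peaks in the *model size* have been produced by designing the covariates (Chen et al., 2021), mixing data groups (Moisescu-Pareja & Dohmatob, 2026), or concatenating different random feature maps (Meng et al., 2024). To our knowledge, they have not been found for a standard architecture on isotropic data.

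Several of our tools have earlier sources. The formula in Proposition 1 is known (Canatar et al., 2021), and Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) proved it under assumptions on the kernel eigenfunctions. We verify it for the deep NTK from concentration of quadratic forms, in the spirit of El Karoui (2009) and Louart et al. (2018). Splitting a kernel into a low-rank part and an implicit ridge follows Ghorbani et al. (2021). Gaussian conditioning for the backward pass follows Yang (2020), and the linear-plus-residual model extends that of Pennington & Worah (2017) and Péché (2019).

## 2 Preliminaries

### 2.1 Problem Setup and Notation

The inputs $x_1,\dots,x_m$ are independent and uniform on the unit sphere in $\mathbb R^d$. The labels are $y_i=f(x_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$. The target $f$ may depend on $d$. It has mean zero, and its $L^4$ norm is bounded uniformly in $d$.

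All limits are as $d\to\infty$. We write $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ and $b/a$ are bounded. We fix integers $\kappa,L\ge2$ and assume throughout that
$$d^\kappa\ll m\ll d^{\kappa+1},\qquad d^{\lceil\kappa/2\rceil}\ll n\le d^{O(1)}.\tag{1}$$

Let $P_j$ be the projection onto spherical harmonics of degree $j$. Its rank is $D_j\sim d^j/j!$. Put $\Pi=\sum_{j>\kappa}P_j$. We identify kernels with their integral operators on $L^2$, and write $\odot$ for pointwise products. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. For a power series $g$, let $[g]_i$ be its $i$th coefficient and $[g]_{>j}=\sum_{i>j}[g]_i$.

### 2.2 Neural Tangent Kernel Regression

The network output is $W_{L+1}h_L(x)$, where
$$h_0=x,\qquad u_l=W_lh_{l-1}\in\mathbb R^n,\qquad h_l=\sigma(u_l)/\sqrt n.\tag{2}$$
Its $p=nd+(L-1)n^2+n$ weights are independent standard Gaussians. The backward pass is
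$$b_{L+1}=1,\qquad v_l=W_{l+1}^\top b_{l+1},\qquad b_l=\sigma'(u_l)\odot v_l/\sqrt n.\tag{3}$$
The Jacobian is $J=(b_l\otimes h_{l-1})_{l\le L+1}\in\mathbb R^p$, so the NTK is
$$K=\sum_{l=1}^{L+1}F_{l-1}\odot B_l,\qquad F_l(x,z)=h_l(x)^\top h_l(z),\quad B_l(x,z)=b_l(x)^\top b_l(z).\tag{4}$$
For a fixed ridge $\gamma>0$, the predictor is $\hat y(x)=K(x,X)(K(X,X)+\gamma I)^{-1}Y$. This is the centered predictor of Adlam & Pennington (2020). Its errors are
$$E_{\rm test}=\mathbb E\|f-\hat y\|_{L^2}^2,\qquad E_{\rm train}=\mathbb E(y_1-\hat y(x_1))^2,$$
where the expectation is over the training set, conditional on the weights.

**Assumption 1.** The activation $\sigma$ is $C^3$, and $\sigma',\sigma'',\sigma'''$ are bounded. Its coefficients $c_r$ in the orthonormal Hermite basis satisfy $c_0=0$ and $\sum_rc_r^2=1$. Moreover, either $c_1,\dots,c_{\kappa+1}$ are all nonzero, or $\sigma$ and $f$ are odd and $c_r\ne0$ for all odd $r\le\kappa+1$.

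After scaling, $\sin u+\cos u-e^{-1/2}$ satisfies the first alternative and $\operatorname{erf}$ satisfies the second, for every $\kappa$.

Let $\Gamma(t)=\sum_rc_r^2t^r$. The infinite-width limits of $F_l$ and $B_l$ are the following functions of $t=x^\top z$:
$$\bar F_0=t,\quad \bar F_l=\Gamma(\bar F_{l-1}),\qquad \bar B_{L+1}=1,\quad \bar B_l=\Gamma'(\bar F_{l-1})\bar B_{l+1}.\tag{5}$$
Their coefficients are nonnegative and summable. Define
$$\omega_{ij}=\sum_{l=1}^{L+1}[\bar F_{l-1}]_i[\bar B_l]_j,\qquad \gamma_k=\sum_{i,j>k,\ i+j>\kappa}\omega_{ij}.\tag{6}$$

## 3 Many Regimes of Parameterization

A heuristic rank count explains the cascade. The degree-$i$ part of a forward or backward kernel has rank about $\min(d^i,n)$. The product in (4) therefore splits into blocks $(i,j)$, of trace $\omega_{ij}$ and rank about
$$\min(d^i,n)\cdot\min(d^j,n).$$
A block of rank much less than $m$ is fitted without overfitting. A block of rank much greater than $m$ acts as additional ridge. A block of rank comparable to $m$ is at its own interpolation threshold and amplifies noise.

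Under (1), the last case occurs when $n^2\asymp m$, or when $nd^k\asymp m$ with $d^k\ll n$. In the second situation the blocks that act as ridge have total trace $\gamma_k$.

With one hidden layer, one factor in each term of (4) is $1$ or $x^\top z$, so only $k=0$ and $k=1$ occur. This gives triple descent. With two hidden layers, both factors of $F_1\odot B_2$ contain arbitrarily high degrees.

## 4 Overview of Techniques

### 4.1 Reduction to the Population Spectrum

The Jacobian varies slowly with the input, so its quadratic forms concentrate. A leave-one-out argument then expresses both errors through the integral operator of $K$, without any knowledge of its eigenfunctions (Sec. S2).

### 4.2 Simplification of the Kernel

We expand each factor in (4) to degree $k$. Up to an operator of rank $o(m)$, the kernel becomes the sum of a ridge of size $\gamma_k$ and a critical block. The features of this block are products of a degree-$k$ harmonic with a single forward or backward neuron (Sec. S3).

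### 4.3 Gaussian Equivalents

We write each neuron as a linear function of neighboring layers plus residuals. There are $3L$ families of residuals, indexed by $\alpha=(l,a)$ with $1\le l\le L$ and $a\in\{1,2,3\}$. A four-point calculation shows that, after multiplication by harmonics and projection by $\Pi$, residuals of different neurons are asymptotically orthogonal (Secs. S1 and S4). This leads to the following matrix model.

Let $\mu_1=c_1$ and $\mu_2=\sqrt2c_2$ be the Gaussian means of $\sigma'$ and $\sigma''$. Put $c_{1,r}=c_r$ and $c_{2,r}=\sqrt{r+1}\,c_{r+1}$. The limiting residual covariances are
$$
\begin{aligned}
R_{(l,a),(l,a')}&=\textstyle\sum_{r\ge2}c_{a,r}c_{a',r}\bar F_{l-1}^{\,r}\qquad(a,a'\in\{1,2\}),\\
R_{(l,3),(l,3)}&=\big(\Gamma'(\bar F_{l-1})-\mu_1^2\big)\big(\bar B_{l+1}-\bar B_{l+1}(0)\big),
\end{aligned}\tag{7}
$$
and all other $R_{\alpha\beta}$ vanish. For $0\le k\le\kappa/2$, the matrix $C_{\alpha\beta}=[R_{\alpha\beta}]_{>\kappa-k}$ is positive semidefinite. Let $\Xi_\alpha\in\mathbb R^{n\times3Ln}$ be the block rows of $C^{1/2}\otimes I_n$.

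Take independent $n\times n$ matrices $\mathsf G_l$ with iid $\mathcal N(0,1/n)$ entries, and independent diagonal matrices $\Lambda_l$ with iid $\mathcal N(0,\mu_1^{2(L-l)})$ entries. Starting from $\mathsf U_1=\mathsf V_L=0$, define
$$
\begin{aligned}
\mathsf H_l&=\mu_1\mathsf U_l+\Xi_{l,1},&\mathsf U_{l+1}&=\mathsf G_{l+1}\mathsf H_l,\\
\mathsf B_l&=\Lambda_l(\mu_2\mathsf U_l+\Xi_{l,2})+\Xi_{l,3}+\mu_1\mathsf V_l,\quad&\mathsf V_{l-1}&=\mathsf G_l^\top\mathsf B_l,
\end{aligned}\tag{8}
$$
$$\mathsf S=\sum_{l=1}^L\Big([\bar B_{l+1}]_k\,\mathsf H_l^\top\mathsf H_l+[\bar F_{l-1}]_k\,\mathsf B_l^\top\mathsf B_l\Big).\tag{9}$$
The measure $n^{-1}\sum_i\delta_{\lambda_i(\mathsf S)}$ converges to a deterministic measure $\nu_k$ of mass $3L$ (Sec. S4). It depends only on $\sigma,L,\kappa$ and $k$.

## 5 Asymptotic Training and Test Error

The proofs are in the Supplemental Material. All statements assume (1) and Assumption 1. Let $T$ be the integral operator of $K$, and define $s>0$ and $\Delta\in[0,1)$ by
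$$1=\frac\gamma s+\operatorname{tr}T(mT+s)^{-1},\qquad\Delta=m\operatorname{tr}T^2(mT+s)^{-2}.\tag{10}$$

**Proposition 1.** Almost surely,
$$E_{\rm test}+\sigma_\varepsilon^2=\frac{\|s(mT+s)^{-1}f\|^2+\sigma_\varepsilon^2}{1-\Delta}+o(1),\qquad E_{\rm train}=\frac{\gamma^2}{s^2}\,(E_{\rm test}+\sigma_\varepsilon^2)+o(1).$$

**Theorem 1.** The test error satisfies
$$E_{\rm test}+\sigma_\varepsilon^2=\frac{\|\Pi f\|^2+\sigma_\varepsilon^2}{1-\Delta}+o_{\mathbb P}(1).\tag{11}$$
With $\rho_k=nD_k/m$, the following hold.

**(a) Peaks.** Suppose $\rho_k\to\rho\in(0,\infty)$ for an integer $0\le k\le\kappa/2$. Then $s\to s_k$ and $\Delta\to\Delta_k(\rho)\in(0,1)$ in probability, where $s_k$ is the unique positive solution of the first equation in
$$1=\frac{\gamma+\gamma_k}{s_k}+\rho\int\frac{\lambda\,\nu_k(d\lambda)}{\lambda+\rho s_k},\qquad\Delta_k(\rho)=\rho\int\frac{\lambda^2\,\nu_k(d\lambda)}{(\lambda+\rho s_k)^2}.\tag{12}$$

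**(b) Plateaus.** If each of $p/m,\rho_0,\dots,\rho_{\lfloor\kappa/2\rfloor}$ tends to $0$ or $\infty$, then $\Delta\to0$ in probability.

**(c) Interpolation threshold.** If $p\asymp m$, then $1/\Delta=O_{\mathbb P}(1)$.

**Remark 1.** Every sequence satisfying (1) has a subsequence in one of the three cases, so the list of scales is complete. In case (a), the width condition in (1) holds automatically, and $p/m\asymp m/d^{2k}\to\infty$. Case (c) lies within (1) only for even $\kappa$.

**Remark 2.** The plateau value $\|\Pi f\|^2$ is the infinite-width error (Ghorbani et al., 2021). The peaks do not require label noise, because the high-degree part of the target has the same effect.

## 6 Test Error in Limiting Cases

### 6.1 Ends of a Peak and the Ridgeless Limit

Sec. S5 shows that $\gamma_k>0$, and Sec. S4 shows that $\nu_k$ has a finite second moment. Since $s_k\ge\gamma_k$,
$$0<\Delta_k(\rho)\le\min\Big\{3L\rho,\ \frac1{\rho\gamma_k^2}\int\lambda^2\,d\nu_k\Big\}.$$
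Each profile thus rises from the plateau and returns to it. Equation (12) extends continuously to $\gamma=0$, where still $0<\Delta_k\le1-\gamma_k/s_k<1$. Every peak in case (a) therefore survives the limit $\gamma\to0$, taken after $d\to\infty$, with finite height.

### 6.2 Two Hidden Layers and an Odd Activation

Let $L=2$, let $\sigma$ be odd, and let $k\ge2$. Then only one term of (9) survives. With $Z\sim\mathcal N(0,1)$, and apart from an atom at zero,
$$\nu_k=\begin{cases}\delta_\tau,&\tau=[\bar B_2]_k\,[\Gamma]_{>\kappa-k},&k\text{ even},\\ \text{law of }\tau Z^2,&\tau=c_k^2\,[\bar B_2]_{>\kappa-k},&k\text{ odd}.\end{cases}$$
For even $k$, put $\eta=(\gamma+\gamma_k)/\tau$ and $w=\tau/(\tau+\rho s_k)$. Then (12) becomes
$$\frac1\rho=w+\frac{\eta w}{1-w},\qquad\Delta_k=\frac{w(1-w)}{1-w+\eta}.$$
Maximizing over $w\in(0,1)$ gives the location and height of the peak:
$$n\sim\frac{k!\,m}{(1+\eta)\,d^k},\qquad\max_\rho\frac1{1-\Delta_k(\rho)}=\frac{1+\sqrt{1+1/\eta}}2.$$

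### 6.3 Nearly Linear Activations

The ridge $\gamma_k$ that limits one peak includes the blocks that cause the peaks with larger $k$. Even so, many peaks can be tall at once.

**Corollary 1.** For every $L,\kappa\ge2$ and $H>1$, there are an activation satisfying Assumption 1 and a ridge $\gamma>0$ such that
$$\max_\rho\,(1-\Delta_k(\rho))^{-1}\ge H\qquad\text{for all }1\le k\le\kappa/2.$$

## 7 Conclusion

The number of descents is not a fixed property of an architecture. For a deep NTK it grows with the sample exponent, because polynomial components of the forward pass combine with individual neurons of the backward pass, and conversely.

Our analysis concerns the kernel predictor with a smooth activation and a fixed ridge. It does not cover the boundary scalings $m\asymp d^\kappa$, the exact shape of the peak at $p\asymp m$, or gradient descent on the nonlinear network.

---

# Supplemental Material

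For a function of the weights, $O(a)$ means that its $L^q$ norm is at most $C_qa$ for every $q$, uniformly in the inputs. For example, $\|W_l\|_{\rm op}=O(\sqrt n)$, since $n\ge d$.

## S1 Fluctuations of the finite-width kernels

Introduce a formal input $\emptyset$ whose backward pass is (3) with $\sigma'(u_l)$ replaced by the constant $\mu_1$. For any backward quantity, write $\tilde v(x)=v(x)-v(\emptyset)$. Put
$$\psi_1(u)=\sigma(u)-\mu_1u,\qquad\psi_2(u)=\sigma'(u)-\mu_1-\mu_2u.$$
These two functions and their first derivatives have Gaussian mean zero. The residuals are
$$\xi_{l,1}=\psi_1(u_l),\qquad\xi_{l,2}=\psi_2(u_l),\qquad\xi_{l,3}=(\sigma'(u_l)-\mu_1)\odot\tilde v_l.$$
Let $\hat R_{\alpha\beta}(x,z)=\xi_\alpha(x)^\top\xi_\beta(z)/n$ and $X_\alpha=\sqrt n(\hat R_{\alpha\alpha}-R_{\alpha\alpha})$.

**Lemma S1.**

(a) Pointwise, $F_l-\bar F_l$, $B_l-\bar B_l$ and $\hat R_{\alpha\beta}-R_{\alpha\beta}$ are $O(n^{-1/2})$.

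(b) For every $\epsilon>0$, $|J(x)|\,\|\nabla J(x)\|_{\rm op}=O(n^\epsilon)$.

(c) Fix $t,t'\in[0,1]$. Suppose $x^\top x'=t$ and $z^\top z'=t'$, while the inner products between $\{x,x'\}$ and $\{z,z'\}$ tend to zero. Then
$$\mathbb E\,X_\alpha(x,z)X_\beta(x',z')\to R_{\alpha\beta}(t)R_{\alpha\beta}(t').$$

*Proof.* Fix at most four inputs, and regard kernels as matrices on them.

**Forward pass.** Let $\mathcal F_l$ be generated by $u_1,\dots,u_l$ at these inputs. Given $\mathcal F_{l-1}$, the preactivations of the $n$ neurons of layer $l$ are iid $\mathcal N(0,F_{l-1})$ vectors.

Let $\chi$ be a $C^2$ function that grows at most polynomially, together with its first two derivatives. Put $\Psi_\chi(A)=\mathbb E_{\mathcal N(0,A)}\chi$. Gaussian interpolation gives, also for singular covariances,
$$\Psi_\chi(A')-\Psi_\chi(A)=\frac12\sum_{a,b}(A'-A)_{ab}\int_0^1\Psi_{\partial_a\partial_b\chi}\big(A+\tau(A'-A)\big)\,d\tau.\tag{S1}$$
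By (S1), moment bounds for iid sums, and induction on $l$,
$$\frac1n\sum_i\chi(u_{l,i})=\Psi_\chi(\bar F_{l-1})+O(n^{-1/2}).\tag{S2}$$
This proves (a) for $F_l$ and for pairs of residuals of types 1 and 2 in one layer.

**Backward pass.** For $1\le l<L$, let $\pi_l$ project onto the span of the vectors $h_l$ at the fixed inputs. With an independent copy $W'$ of the weights, put
$$\hat W_{l+1}=W_{l+1}(I-\pi_l)+W'_{l+1}\pi_l,\qquad\hat W_{L+1}=W_{L+1}.$$
The forward pass uses $W_{l+1}$ only through $W_{l+1}\pi_l$, which is $\mathcal F_L$-measurable. Hence, given $\mathcal F_L$, the $\hat W_l$ are independent standard Gaussian matrices.

Let $\mathcal G_l$ be generated by $\mathcal F_L$ and $\hat W_{l+1},\dots,\hat W_{L+1}$, with $\mathcal G_{L+1}=\mathcal F_L$. Then $b_{l+1}$ is $\mathcal G_{l+1}$-measurable. For all inputs, including $\emptyset$,
$$v_l=g_l+\delta_l,\qquad g_l=\hat W_{l+1}^\top b_{l+1},\qquad\delta_l=\pi_l(W_{l+1}-W'_{l+1})^\top b_{l+1},$$
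with $\delta_L=0$. Given $\mathcal G_{l+1}$, the coordinates of $g_l$ are iid $\mathcal N(0,B_{l+1})$ vectors.

By (3), $\delta_l=AW_{L+1}^\top$ for a matrix $A$ that is independent of $W_{L+1}$, has rank at most four, and has norm $O(1)$. Thus $|\delta_l|=O(1)$. For bounded $\mathcal F_L$-measurable $\chi_i$ it follows that
$$\frac1n\sum_i\chi_i\,v_{l,i}(x)v_{l,i}(z)=B_{l+1}(x,z)\,\frac1n\sum_i\chi_i+O(n^{-1/2}).$$
Downward induction and (S2) now give (a) for $B_l$. They also show that $B_l(x,\emptyset)$ and $B_l(\emptyset,\emptyset)$ equal $\bar B_l(0)+O(n^{-1/2})$. Therefore
$$\tilde B_l(x,z):=\tilde b_l(x)^\top\tilde b_l(z)=\bar B_l(x^\top z)-\bar B_l(0)+O(n^{-1/2}),\tag{S3}$$
and (a) follows for $\alpha=\beta=(l,3)$.

In every remaining pair, the two residuals are revealed at different steps of the filtration
$$\mathcal F_1\subset\dots\subset\mathcal F_L\subset\mathcal G_L\subset\dots\subset\mathcal G_1.\tag{S4}$$
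Up to the error $\delta_l$, the later residual has conditionally independent coordinates with means $O(n^{-1/2})$. So $\hat R_{\alpha\beta}=O(n^{-1/2})$, which completes (a).

**Derivatives.** The decomposition of $v_l$ gives $\|v_l\|_\infty=O(n^\epsilon)$. For a derivative $\partial$ in any unit input direction, operator norm bounds give $|\partial u_l|=O(\sqrt n)$ and $|\partial h_l|=O(1)$, simultaneously over directions. Also
$$\sqrt n\,\partial b_l=\sigma''(u_l)\odot\partial u_l\odot v_l+\sigma'(u_l)\odot W_{l+1}^\top\partial b_{l+1}.$$
Hence $|\partial b_l|=O(n^\epsilon)$, and (b) follows.

**Four-point function.** We show that $X_\alpha(x,z)$ is within $o(1)$ in $L^2$ of a martingale increment for (S4).

For $\alpha=(l,a)$ with $a\le2$, take $\chi=\psi_a\otimes\psi_a$. The conditional mean of $X_\alpha(x,z)$ given $\mathcal F_{l-1}$ is $\sqrt n(\Psi_\chi(F_{l-1})-\Psi_\chi(\bar F_{l-1}))$. On the pair $(x,z)$ both covariances tend to the identity, where every $\Psi_{\partial\partial\chi}$ vanishes. By (S1) and (a), the conditional mean tends to zero in $L^2$. On the four inputs the covariance becomes block diagonal. So for two such families in one layer, the conditional covariance of the increments tends to $R_{\alpha\beta}(t)R_{\alpha\beta}(t')$.

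For $\alpha=(l,3)$, put $\phi_x=\sigma'(u_l(x))-\mu_1$. Replacing $\tilde v_l$ by $\tilde g_l$ changes $n\hat R_{\alpha\alpha}$ by only $O(1)$. Indeed, $\tilde\delta_l$ lies in the range of $\pi_l$, and conditional Gaussianity gives $|\pi_l(\phi_x\odot\phi_z\odot\tilde g_l)|=O(1)$.

After this replacement, the conditional mean of $\hat R_{\alpha\alpha}(x,z)$ given $\mathcal G_{l+1}$ is $\tilde B_{l+1}(x,z)\,\phi_x^\top\phi_z/n$. Each factor is within $O(n^{-1/2})$ of the corresponding factor in (7), and both of those tend to zero. So the conditional mean of $X_\alpha$ again tends to zero. By Wick's formula the conditional covariance is
$$\Big(\frac1n\sum_i\phi_{x,i}\phi_{z,i}\phi_{x',i}\phi_{z',i}\Big)\Big(\tilde B_{l+1}(x,x')\tilde B_{l+1}(z,z')+\tilde B_{l+1}(x,z')\tilde B_{l+1}(z,x')\Big).$$
By (S2) and (S3), this tends to $R_{\alpha\alpha}(t)R_{\alpha\alpha}(t')$. Increments at different steps of (S4) are orthogonal, which proves (c). ∎

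## S2 Reduction to the population spectrum

This section proves Proposition 1. By Lemma S1, Markov's inequality and Borel–Cantelli, two facts hold almost surely. The trace of $T$ is bounded. Also, for each $q$ and all large $d$, the $L^q$ norm over $x$ of $|J|\|\nabla J\|_{\rm op}$ is at most $d^{1/4}$. Fix such weights. Expectations in this section are over the data only.

Write $\tilde O(a)$ for a quantity whose $L^q$ norm is at most $C_{q,\epsilon}d^\epsilon a$ for all $q$ and $\epsilon>0$. Let $\Sigma=\mathbb EJJ^\top$, which has the same nonzero eigenvalues as $T$. The Poincaré inequality on the sphere, $\|g-\mathbb Eg\|_{L^q}\le C_qd^{-1/2}\|\nabla g\|_{L^q}$, gives
$$J(x)^\top AJ(x)=\operatorname{tr}A\Sigma+\|A\|_{\rm op}\,\tilde O(d^{-1/4})\tag{S5}$$
for any $A$ independent of $x$. In particular $|J|=\tilde O(1)$.

We repeatedly use the following fact. If $U=\tilde O(a)$ and $V\ge0$ has a polynomially bounded second moment, then $\mathbb E|U|V=\tilde O(a)(\mathbb EV+d^{-N})$ for every $N$. To see this, split on the event $|U|\le d^\epsilon a$. Our choices of $V$ qualify because the labels have bounded fourth moments.

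Put $J_i=J(x_i)$ and
$$\hat\Sigma=\sum_iJ_iJ_i^\top,\quad G=(\hat\Sigma+\gamma)^{-1},\quad M=(m\Sigma+s)^{-1},\quad\theta=G\sum_iJ_iy_i,$$
so that $\hat y=J^\top\theta$. A subscript $-i$ means that sample $i$ is omitted, and $\|w\|_\Sigma^2=w^\top\Sigma w$. From (10), $\gamma\le s\le\gamma+\operatorname{tr}\Sigma$ and $1-\Delta\ge\gamma/s$.

**Step 1: comparison of covariances.** Let $\lambda=d^\epsilon$. Apply the matrix Bernstein inequality (Tropp, 2015) to the outer products of the vectors $(m\Sigma+\lambda)^{-1/2}J_i$, truncated at $|J_i|^2\le\sqrt\lambda$. Their sum deviates from its mean by more than $1/4$ with probability at most $2pe^{-c\sqrt\lambda}$. The effect of truncation is smaller than any power of $d$. So, outside an event of superpolynomially small probability,
$$\tfrac12(m\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(m\Sigma+\lambda).$$
Consequently, also with samples omitted,
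$$\|G^{1/2}\Sigma G^{1/2}\|_{\rm op}=\tilde O(1/m),\qquad\|M^{1/2}\hat\Sigma M^{1/2}\|_{\rm op}=\tilde O(1).\tag{S6}$$

**Step 2: the effective ridge.** Let $q_i=J_i^\top G_{-i}J_i$ and $\bar q=\mathbb E\operatorname{tr}\Sigma G$. By Sherman–Morrison and (S6),
$$0\le\operatorname{tr}\Sigma(G_{-i}-G)\le J_i^\top G_{-i}\Sigma G_{-i}J_i=\tilde O(1/m).\tag{S7}$$
Burkholder's inequality then gives $\operatorname{tr}\Sigma G=\bar q+\tilde O(m^{-1/2})$. By (S5), $q_i=\bar q+\tilde O(d^{-1/4})$.

Put $\bar s=\gamma(1+\bar q)$ and $\bar M=(m\Sigma+\bar s)^{-1}$. The identity $I=\gamma G+G\hat\Sigma$ gives
$$\operatorname{tr}\Sigma\bar M=\gamma\operatorname{tr}\Sigma\bar MG+\sum_i\frac{J_i^\top\Sigma\bar MG_{-i}J_i}{1+q_i}.$$
Take expectations, and use (S5), (S7) and $\|m\Sigma\bar M\|_{\rm op}\le1$. The result is
$$\operatorname{tr}\Sigma\bar M=\frac{\mathbb E\operatorname{tr}\Sigma\bar M(\bar s+m\Sigma)G}{1+\bar q}+\tilde O(d^{-1/4})=1-\frac\gamma{\bar s}+\tilde O(d^{-1/4}).$$
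The right side of the first equation in (10) has derivative at most $-\gamma/s^2$, and $s,\bar s$ are bounded. Hence $\bar s=s+\tilde O(d^{-1/4})$, and
$$\eta_i:=\frac{s}{\gamma(1+q_i)}-1=\tilde O(d^{-1/4}).\tag{S8}$$

**Step 3: expansion of the estimator.** Let $e_i=y_i-J_i^\top\theta_{-i}$. Then
$$\theta-\theta_{-i}=GJ_ie_i=\frac{G_{-i}J_ie_i}{1+q_i},\qquad y_i-J_i^\top\theta=\frac{e_i}{1+q_i}.\tag{S9}$$
We have $\|\theta\|_\Sigma^2\le\|G^{1/2}\Sigma G^{1/2}\|_{\rm op}\sum_iy_i^2$. So (S6) and (S7) give
$$\mathbb Ee_1^2=\tilde O(1),\qquad\mathbb E\|\theta-\theta_{-1}\|_\Sigma^2=\tilde O(1/m),\qquad\mathbb Ee_1^2=E_{\rm test}+\sigma_\varepsilon^2+o(1).\tag{S10}$$

Let $\beta=\mathbb EJf$ and $\zeta_i=J_ie_i-(\beta-\Sigma\theta_{-i})$, which has mean zero over sample $i$. The normal equation reads $s\theta=\sum_iJ_ie_i(1+\eta_i)$. Rearranging,
$$\theta=mM\beta+M\sum_i\zeta_i+M\sum_iJ_ie_i\eta_i+M\Sigma G\sum_iJ_ie_i.\tag{S11}$$
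The squared $\Sigma$-norm of the third term is at most $m^{-1}\|M^{1/2}\hat\Sigma M^{1/2}\|_{\rm op}\sum_ie_i^2\eta_i^2$. That of the fourth is at most a constant times $m^{-2}\sum_ie_i^2$. Both have expectation $\tilde O(d^{-1/2})$.

**Step 4: the variance.** Let $A=mM\Sigma M$. Then $\operatorname{tr}A\Sigma=\Delta$. The operator norms of $A$, $\Sigma^{1/2}A$ and $\Sigma^{1/2}A\Sigma^{1/2}$ are $O(1)$, $O(m^{-1/2})$ and $O(1/m)$, respectively. By exchangeability,
$$\mathbb E\Big\|M\sum_i\zeta_i\Big\|_\Sigma^2=\mathbb E\zeta_1^\top A\zeta_1+(m-1)\,\mathbb E\zeta_1^\top A\zeta_2.$$
The mean of $J_1e_1$ over sample 1 has the form $\Sigma^{1/2}w$ with $\mathbb E|w|^2\le\mathbb Ee_1^2$. Together with (S5), this shows that the first term is $\Delta\,\mathbb Ee_1^2+o(1)$.

For the second term, put $w_1=\theta_{-2}-\theta_{-1,-2}$ and $w_2=\theta_{-1}-\theta_{-1,-2}$. The vector $\zeta_1+(J_1J_1^\top-\Sigma)w_2$ does not depend on sample 2, and symmetrically for $\zeta_2$. The mean-zero property therefore gives
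$$\mathbb E\zeta_1^\top A\zeta_2=\mathbb E\,w_2^\top(J_1J_1^\top-\Sigma)A(J_2J_2^\top-\Sigma)w_1.$$
Expand this into four products, each with three factors. The outer factors are $w_2^\top J_1$, $J_2^\top w_1$ or $\Sigma^{1/2}w_i$, and have second moment $\tilde O(1/m)$ by (S10). The middle factor is $\tilde O(d^{-1/8})$. For $J_1^\top AJ_2$ this follows from (S5) applied to $AJ_2J_2^\top A$, and for the others from the norm bounds above. The second term is thus $\tilde O(d^{-1/8})$.

Finally, $f-mJ^\top M\beta=s(mT+s)^{-1}f$ and $\mathbb E\zeta_i=0$. So (S10) and (S11) yield
$$E_{\rm test}=\|s(mT+s)^{-1}f\|^2+\Delta\,(E_{\rm test}+\sigma_\varepsilon^2)+o(1).$$
This is the first formula of Proposition 1. The second follows from (S8)–(S10). ∎

## S3 Simplification of the kernel

From here on, expectations include the weights.

### S3.1 Spherical harmonics

We use the following standard facts (Atkinson & Han, 2012). The kernel of $P_j$ is $D_jQ_j(x^\top z)$, where
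$$Q_j(t)=\mathbb E\big(t+\mathrm i\,w\sqrt{1-t^2}\big)^j$$
and $w$ is one coordinate of a uniform point on the unit sphere in $\mathbb R^{d-1}$. Averaging over $\{x':x^\top x'=t\}$ multiplies degree-$j$ harmonics by $Q_j(t)$. A continuous positive semidefinite kernel that depends only on $t$ equals $\sum_ja_jQ_j$ with summable $a_j\ge0$. The ranks $D_j$ increase with $j$.

The formula for $Q_j$ shows that $|Q_j|\le1$ and that $Q_k\to t^k$ coefficientwise. It also gives $|Q_k(t)|\le C_k(|t|^k+d^{-k/2})$, so $\sqrt{D_k}\,Q_k(x^\top z)$ is bounded in $L^4$.

**Lemma S2.** Let $a_{ij}\ge0$ depend on $d$, and let $\sum|g_{ij}|<\infty$. If $\sum a_{ij}Q_i(t)Q_j(t')\to\sum g_{ij}t^it'^j$ for all $t,t'\in[0,1]$, then $\sum|a_{ij}-g_{ij}|\to0$.

*Proof.* Taking $t=t'=1$ shows that the total masses converge. For $t<1$, splitting on $|w|\le1/2$ gives
$$\sup_j|Q_j(t)-t^j|\le2\,\mathbb P(|w|>1/2)+C_t\,\mathbb E|w|\to0.$$
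So the power series $\sum a_{ij}t^it'^j$ converge on $[0,1)^2$. By compactness and uniqueness of power series, $a_{ij}\to g_{ij}$. Scheffé's lemma finishes the proof. ∎

Let $g$ be a power series with absolutely summable coefficients. Apply the one-variable case of Lemma S2 to its positive and negative parts. This shows that $Q_kg=\sum_ia_iQ_i$, where $(a_i)$ converges in $\ell^1$ to the coefficients of $t^kg$. Since $Q_i=P_i/D_i$ as an operator,
$$\operatorname{tr}\Pi(Q_kg)\Pi\to[g]_{>\kappa-k},\qquad\|\Pi(Q_kg)\Pi\|_2^2=O(1/D_{\kappa+1})=o(1/m).\tag{S12}$$

The kernels below are linear combinations of continuous kernels that are positive semidefinite or of finite rank. Their traces are therefore integrals over the diagonal. Since $\operatorname{rank}(I-\Pi)=o(m)$, Cauchy–Schwarz gives, for such a random kernel $N$,
$$\sup_x\mathbb E|N(x,x)|\to0\ \text{ and }\ \mathbb E\|N\|_2^2=O(1/m)\quad\Longrightarrow\quad\mathbb E|\operatorname{tr}\Pi N\Pi|\to0.\tag{S13}$$

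We also record from (5) that
$$[\bar F_l]_i\ge c_1^{2(l-1)}c_i^2\quad(l\ge1),\qquad[\bar B_2]_j\ge c_1^{2(L-2+j)}c_{j+1}^2.\tag{S14}$$

### S3.2 The bias

**Lemma S3.** $\|s(mT+s)^{-1}f-\Pi f\|\to0$ in probability.

*Proof.* The law of $T$ is invariant under rotations. So the expectation of a function of $T$ acts as a scalar on the harmonics of each degree. In particular,
$$\mathbb E\|mT(mT+s)^{-1}\Pi f\|^2\le\frac m\gamma\langle\Pi f,(\mathbb ET)\Pi f\rangle\le\frac{m\,\mathbb E\operatorname{tr}T}{\gamma D_{\kappa+1}}\|f\|^2\to0.$$

It remains to treat degrees $1\le r\le\kappa$, with $r$ odd under the second alternative of Assumption 1. By the same invariance and $s=O_{\mathbb P}(1)$, it suffices to show
$$D_r^{-1}\operatorname{tr}P_r(1+mT)^{-1}\to0\quad\text{in probability}.\tag{S15}$$
By (S14) we can order $\{i,j\}=\{\lfloor r/2\rfloor,\lceil r/2\rceil\}$ so that $a=[\bar F_1]_i$ and $a'=[\bar B_2]_j$ are positive. By (1), $D_i,D_j\ll n$.

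Let $\lambda_0\sim a/D_i$ be the eigenvalue of $\bar F_1$ in degree $i$. Let $\chi$ be the tent function supported on $[\lambda_0/2,2\lambda_0]$ with apex $\chi(\lambda_0)=\lambda_0$. It is 2-Lipschitz, and $A=\chi(F_1)$ satisfies $0\preceq A\preceq F_1$.

Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm, so $\|A-\chi(\bar F_1)\|_2=O(n^{-1/2})$. Both operators have rank $O(D_i)$, so their difference tends to zero in trace norm. For large $d$, degrees above $i$ do not contribute to $\chi(\bar F_1)$, and lower degrees contribute trace $O(1/d)$. Hence $\|A-aQ_i\|_1\to0$ in probability. In the same way we obtain $0\preceq A'\preceq B_2$ with $\|A'-a'Q_j\|_1\to0$.

For a positive semidefinite kernel $N$ and a self-adjoint kernel $N'$, the spectral decomposition of $N'$ gives $\|N\odot N'\|_1\le\sup_xN(x,x)\,\|N'\|_1$. Here $Q_i(1)=1$, and $\sup_xA'(x,x)\le\sup_x|b_2(x)|^2=O(1)$. Lemma S2 also gives $\|Q_i\odot Q_j-Q_r\|_1\to0$. Thus $T'=A\odot A'$ satisfies $\|T'-aa'Q_r\|_1\to0$. By the Schur product theorem, $T\succeq F_1\odot B_2\succeq T'\succeq0$.

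For any fixed $\lambda>0$ we eventually have $m\ge\lambda D_r$. The left side of (S15) is then at most
$$D_r^{-1}\operatorname{tr}P_r(1+\lambda D_rT')^{-1}\le\frac1{1+\lambda aa'}+\lambda\|T'-aa'Q_r\|_1.$$
Let $d\to\infty$ and then $\lambda\to\infty$. ∎

### S3.3 The critical block and the implicit ridge

For $k\ge0$, put $S=\sum_{l=1}^{L+1}([\bar F_{l-1}]_kB_l+[\bar B_l]_kF_{l-1})$. Set $\rho_{-1}=0$.

**Lemma S4.** Suppose $m=O(n^2)$, $-1\le k\le\kappa/2$, $\rho_k=O(1)$ and $\rho_{k+1}\to\infty$. Then $T=T_0+T_1+T_2$ with self-adjoint summands such that:

1. $\operatorname{rank}T_0=o(m)$.
2. $T_1=a_d\,\Pi(Q_k\odot S)\Pi$ with $a_d\to1$, so that $\operatorname{rank}T_1=O(\rho_km)$. If $k=-1$, then $T_1=0$.
3. $\operatorname{tr}T_2\to\gamma_k$ in probability, and $m\,\mathbb E\|T_2\|_2^2=O(m/n^2)+o(1)$.

*Proof.* The operator $T-\Pi T\Pi$ has rank $o(m)$. Consider one term $F\odot B$ of (4). Let $F^-$ and $B^-$ be the Taylor polynomials of degree $k$ of $\bar F$ and $\bar B$, taken to be zero if $k=-1$. Then
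$$F\odot B=F^-\odot B+F\odot B^--F^-\odot B^-+(F-F^-)\odot(B-B^-).$$
The third term is a polynomial of degree at most $2k\le\kappa$, so $\Pi$ annihilates it.

In the first two terms, write $t^k$ as $a_dQ_k$ plus a polynomial of lower degree. The kernels $F$ and $B$ have rank at most $n$, so all lower degrees contribute rank $O(nd^{k-1})=o(m)$. Summing what remains over layers and compressing by $\Pi$ gives $T_1$.

Let $T_2$ be the sum of the fourth terms, compressed by $\Pi$. By Lemma S1(a), each fourth term equals
$$(\bar F-F^-)(\bar B-B^-)+O\big(|t|^{k+1}n^{-1/2}+n^{-1}\big).$$
The error has expected squared Hilbert–Schmidt norm $O(d^{-k-1}n^{-1}+n^{-2})=o(1/m)+O(n^{-2})$. Now apply (S12) with $Q_0=1$ to the main term, and (S13) to the error. ∎

## S4 Gaussian equivalents

Assume $\rho_k\to\rho\in(0,\infty)$ with $0\le k\le\kappa/2$, and write $D=D_k$. Let $Y_1,\dots,Y_D$ be an orthonormal basis of degree-$k$ harmonics. Let $\mathcal X_\alpha:\mathbb R^{nD}\to L^2$ have columns $\Pi(\xi_{\alpha,i}Y_j)$, and let $\mathcal X$ be the concatenation of these $3L$ maps. Then
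$$\mathcal X_\alpha\mathcal X_\beta^*=nD\,\Pi(Q_k\odot\hat R_{\alpha\beta})\Pi.\tag{S16}$$

**Lemma S5.** $\mathbb E\|\mathcal X^*\mathcal X-C\otimes I_{nD}\|_2^2=o(nD)$.

*Proof.* After expanding the square in each block, it suffices to show
$$\frac{\mathbb E\operatorname{tr}\mathcal X_\alpha^*\mathcal X_\beta}{nD}\to C_{\alpha\beta},\qquad\frac{\mathbb E\|\mathcal X_\alpha^*\mathcal X_\beta\|_2^2}{nD}\to C_{\alpha\beta}^2.\tag{S17}$$
By Lemma S1(a), $\mathbb E\|Q_k\odot(\hat R_{\alpha\beta}-R_{\alpha\beta})\|_2^2=O(1/(nD))=O(1/m)$. The first limit now follows from (S16), (S12) and (S13).

For the second, put $Z_\alpha=\sqrt D\,Q_k\odot X_\alpha$, so that $\mathbb E\|Z_\alpha\|_2^2=O(1)$. By (S16) and (S12), the operator $(nD)^{-1/2}\mathcal X_\alpha\mathcal X_\alpha^*$ is within $o(1)$ of $\Pi Z_\alpha\Pi$ in Hilbert–Schmidt norm. Since $\|\mathcal X_\alpha^*\mathcal X_\beta\|_2^2=\langle\mathcal X_\alpha\mathcal X_\alpha^*,\mathcal X_\beta\mathcal X_\beta^*\rangle$, we need the limit of
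$$\mathbb E\langle\Pi Z_\alpha\Pi,\Pi Z_\beta\Pi\rangle=\sum_{i,j>\kappa}a_{ij},\qquad a_{ij}=\mathbb E\langle P_iZ_\alpha P_j,P_iZ_\beta P_j\rangle.$$

Draw a uniform pair $(x,x')$ with inner product $t$. Independently, draw a uniform pair $(z,z')$ with inner product $t'$. The averaging property of harmonics gives
$$\sum_{i,j}a_{ij}Q_i(t)Q_j(t')=\mathbb E\Big[DQ_k(x^\top z)Q_k(x'^\top z')\cdot\mathbb E_W\,X_\alpha(x,z)X_\beta(x',z')\Big].$$
The first factor in the bracket is bounded in $L^2$, and by the same averaging property its mean is $Q_k(t)Q_k(t')$. The second factor is uniformly bounded by Lemma S1(a). It tends in probability to $R_{\alpha\beta}(t)R_{\alpha\beta}(t')$ by Lemma S1(c). The expression therefore converges to
$$t^kR_{\alpha\beta}(t)\cdot t'^kR_{\alpha\beta}(t').$$

The analogous coefficients for $Z_\alpha+Z_\beta$ paired with itself are nonnegative, and likewise for $Z_\alpha-Z_\beta$. Apply Lemma S2 to both and subtract. This gives $\sum_{i,j>\kappa}a_{ij}\to[R_{\alpha\beta}]_{>\kappa-k}^2$, which proves (S17). ∎

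**Lemma S6.** The limit $\nu_k$ exists and has a finite second moment. For every bounded Lipschitz $\varphi$ with $\varphi(0)=0$,
$$\frac1m\operatorname{tr}\varphi(mT_1)\to\rho\int\varphi(\lambda/\rho)\,\nu_k(d\lambda)\quad\text{in probability}.$$

*Proof.* **Existence.** The blocks of $\mathsf S$ are fixed polynomials in the matrices $\mathsf G_l,\mathsf G_l^\top,\Lambda_l$. Independent Gaussian matrices are asymptotically free from independent bounded matrices with a limiting joint distribution (Mingo & Speicher, 2017). So if the entries of the $\Lambda_l$ are truncated, the spectral measure converges in probability to a deterministic limit. Truncation at a high level changes $\mathsf S$ by an arbitrarily small multiple of $n$ in rank, so $\nu_k$ exists.

The bounds $\|\mathsf G_l\|_{\rm op}=O(1)$ and $\operatorname{tr}\Lambda_l^4=O(n)$ give $\|\mathsf S\|_2^2=O(n)$. Hence the second moment is finite.

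**Linearization.** The definitions of the residuals give the exact identities
$$\sqrt n\,h_l=\mu_1u_l+\xi_{l,1},\qquad\sqrt n\,\tilde b_l=v_l(\emptyset)\odot(\mu_2u_l+\xi_{l,2})+\xi_{l,3}+\mu_1\tilde v_l.$$
Let $\mathsf H_l^\circ,\mathsf B_l^\circ,\mathsf S^\circ$ be given by (8) and (9) with $\mathsf G_l=W_l/\sqrt n$, with $\Lambda_l=\operatorname{diag}v_l(\emptyset)$, and with the $\Xi_\alpha$ replaced by the block rows of the identity. As above, $\|\mathsf S^\circ\|_2^2=O(n)$.

Stack the residuals into $\xi(x)\in\mathbb R^{3Ln}$. Since $u_1$ is linear in $x$ and $\tilde v_L=0$, induction shows that $\sqrt n\,h_l-\mathsf H_l^\circ\xi$ and $\sqrt n\,b_l-\mathsf B_l^\circ\xi$ are affine in $x$. An affine function times $Y_j$ has degree at most $k+1\le\kappa$, so $\Pi$ annihilates it. For the same reason, $F_0$ and $B_{L+1}$ do not contribute to $T_1$. Therefore
$$mT_1=\frac{a_d}{\rho_k}\,\mathcal X(\mathsf S^\circ\otimes I_D)\mathcal X^*.$$

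Up to the scalar factor, its nonzero eigenvalues are those of $(\mathsf S^\circ\otimes I_D)^{1/2}\mathcal X^*\mathcal X(\mathsf S^\circ\otimes I_D)^{1/2}$. Replace $\mathcal X^*\mathcal X$ by $C\otimes I_{nD}$. By Hölder's inequality for Schatten norms and Lemma S5, the change in trace norm is at most
$$\|\mathsf S^\circ\otimes I_D\|_2\,\|\mathcal X^*\mathcal X-C\otimes I_{nD}\|_2=o_{\mathbb P}(m).$$
By Lidskii's inequality, $\operatorname{tr}\varphi$ changes by $o_{\mathbb P}(m)$. The new spectrum consists of $D$ copies of the spectrum of $(C^{1/2}\otimes I_n)\mathsf S^\circ(C^{1/2}\otimes I_n)$. This is the matrix (9), built from the actual weights.

**Decoupling.** It remains to remove the dependence between $\Lambda_l$ and $W_{l+1}$ for $l<L$. We have $v_l(\emptyset)=|b_{l+1}(\emptyset)|\,W_{l+1}^\top e$, where the unit vector $e$ depends only on higher layers, and $|b_{l+1}(\emptyset)|^2\to\mu_1^{2(L-l)}$.

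In $\mathsf G_{l+1}$, replace the component $ee^\top W_{l+1}$ by an independent copy. The resulting matrices, the vectors $W_{l+1}^\top e$, and $W_{L+1}$ are all independent Gaussians. This changes (9) by a matrix of bounded rank. Replacing each $|b_{l+1}(\emptyset)|$ by its limit changes it by $o_{\mathbb P}(\sqrt n)$ in Hilbert–Schmidt norm. Neither change affects the limiting spectrum, and the result is the model of Sec. 4.3. ∎

## S5 Total test error

### S5.1 Proof of Theorem 1

Proposition 1, Lemma S3 and the bound $1-\Delta\ge\gamma/s$ give (11).

The activation has bounded derivative and is not affine, so infinitely many $c_r$ are nonzero. By (S14), $\gamma_k>0$ for every $k$.

We use two perturbation bounds for self-adjoint trace-class operators. Let $\varphi$ be smooth, with $\varphi(0)=0$, $\varphi'\in L^1$ and $\varphi''$ bounded. Then
$$|\operatorname{tr}\varphi(A+N)-\operatorname{tr}\varphi(A)|\le\|\varphi'\|_{L^1}\operatorname{rank}N,$$
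$$|\operatorname{tr}\varphi(A+N)-\operatorname{tr}\varphi(A)-\varphi'(0)\operatorname{tr}N|\le\|\varphi''\|_\infty(\|A\|_2+\|N\|_2)\|N\|_2.$$
The first follows from interlacing. The second follows by integrating $\frac d{d\tau}\operatorname{tr}\varphi(A+\tau N)=\operatorname{tr}\varphi'(A+\tau N)N$. We apply them to $\varphi_s(\lambda)=\lambda/(\lambda+s)$ and to $\varphi_s^2$, each smoothly cut off on the negative axis.

**(a)** Here $m/n^2\to0$, so Lemma S4 gives $m\|T_2\|_2^2\to0$ in probability. By (S12) and Lemma S1(a), $m\|T_1\|_2^2=O_{\mathbb P}(1)$. The perturbation bounds and Lemma S6 then give
$$\frac1m\operatorname{tr}\varphi(mT)\to\varphi'(0)\gamma_k+\rho\int\varphi(\lambda/\rho)\,d\nu_k.$$
Take $\varphi=\varphi_s$ and $\varphi=\varphi_s^2$. For each fixed $s>0$, the two expressions in (10) converge to those in (12). All are monotone in $s$, the limits are continuous, and the first limit decreases strictly from $\infty$ to $0$. Hence $s\to s_k$ and $\Delta\to\Delta_k(\rho)$. Equation (12) also shows $\Delta_k<1$.

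To prove $\Delta_k>0$, we show that $\nu_k$ is not concentrated at zero. Write $C_1$ and $C_2$ for the diagonal entries of $C$ indexed by $(1,1)$ and $(L,2)$. Both are positive, because infinitely many $c_r$ are nonzero. Since $\Xi_{L,3}=0$ and $\mathsf U_L\Xi_{L,2}^\top=0$,
$$\mathsf H_1\mathsf H_1^\top=C_1I_n,\qquad\mathsf B_L\mathsf B_L^\top\succeq C_2\Lambda_L^2.\tag{S18}$$
At least one of $c_k,c_{k+1}$ is nonzero. By (S14), at least one of $\mathsf H_1^\top\mathsf H_1$ and $\mathsf B_L^\top\mathsf B_L$ therefore has positive weight in (9). The claim follows.

**(b)** If $p/m\to0$, then $\Delta\le p/m\to0$. Otherwise $m/n^2\to0$. Let $k\in[-1,\kappa/2]$ be the largest integer with $\rho_k\to0$. Then $\rho_{k+1}\to\infty$. This holds by hypothesis if $k+1\le\kappa/2$, and otherwise because $D_{k+1}\gg\sqrt m$. In Lemma S4, $T_0+T_1$ now has rank $o(m)$. Since $s\ge\gamma$,
$$\Delta\le m^{-1}\operatorname{tr}\varphi_\gamma^2(mT)\le o(1)+C_\gamma\,m\|T_2\|_2^2\to0\quad\text{in probability}.$$

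**(c)** Take $k=\lfloor\kappa/2\rfloor$, so that $\rho_k\to0$ and $\rho_{k+1}\to\infty$. By Lemma S4, $T-T_2$ has rank $o(m)$ and $m\|T_2\|_2^2=O_{\mathbb P}(1)$. Since $\operatorname{rank}T\le p$, we also have $\operatorname{rank}T_2\le C_0m$ for a constant $C_0$.

With probability tending to one, $\operatorname{tr}T_2\ge\gamma_k/2$. The eigenvalues of $T_2$ above $\gamma_k/(4C_0m)$ then sum to at least $\gamma_k/4$. By Cauchy–Schwarz there are at least $\gamma_k^2/(16\|T_2\|_2^2)$ of them. By interlacing, the same holds for $T$ up to $o(m)$. Since $s=O_{\mathbb P}(1)$, (10) gives $1/\Delta=O_{\mathbb P}(1)$. ∎

### S5.2 Proof of Corollary 1

Fix $1\le k\le\kappa/2$, and put $g=\gamma+\gamma_k$ and $\lambda_k=[\bar F_{L-1}]_kC_2$. By (S18) and $\mathbb P(Z^2\ge1)>1/4$, we have $\nu_k([\lambda_k,\infty))\ge1/4$.

Parametrize (12) by $z=\rho s_k$, which takes every value in $(0,\infty)$. With $w=\lambda/(\lambda+z)$,
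$$1-\Delta_k=\frac{g/z+\int w(1-w)\,d\nu_k}{g/z+\int w\,d\nu_k}.$$
For $z\le\lambda_k$ the denominator is at least $1/8$. For each $\lambda>0$ we have $\int_0^\infty w(1-w)\,dz/z=1$. So if $g<\lambda_k$, the numerator has integral at most $1+3L$ against $dz/z$ over $[g,\lambda_k]$. Hence
$$\max_\rho\frac1{1-\Delta_k(\rho)}\ge\frac{\log(\lambda_k/g)}{8(1+3L)}.\tag{S19}$$
It remains to make all the ratios $\lambda_k/\gamma_k$ large together.

First take the polynomial activation with $c_r^2\propto\epsilon^{\sqrt{r-1}}$ for $1\le r\le\kappa+1$, and let $\epsilon\to0$. Consider polynomials of bounded degree whose $j$th coefficient is $O(\epsilon^{\sqrt j})$. Because the square root is subadditive, they are closed under sums and products. By induction in (5), they include every $\bar F_l/t$ and $\bar B_l$. Thus $\omega_{ij}=O(\epsilon^{\sqrt{i-1}+\sqrt j})$. In the sum defining $\gamma_k$, both $i-1$ and $j$ are at least $k$, and their sum is at least $\kappa$. By concavity,
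$$\gamma_k=O\big(\epsilon^{\sqrt k+\sqrt{\kappa-k}}\big).$$
On the other hand, (S14) and the term $r=\kappa-k+1$ of (7) give, for a constant $c>0$,
$$\lambda_k\ge c\,\epsilon^{\sqrt{k-1}+\sqrt{\kappa-k+1}}.$$
The function $\sqrt k+\sqrt{\kappa-k}$ is strictly increasing on $[0,\kappa/2]$. So $\lambda_k/\gamma_k\to\infty$ for every $1\le k\le\kappa/2$.

Now fix a small $\epsilon$. Cut the polynomial off smoothly outside a large interval, then recenter and renormalize it. As the interval grows, each $c_r$ and $\Gamma'(1)=\mathbb E\sigma'(Z)^2$ converge to their polynomial values. The quantities $\lambda_k$ and $\gamma_k$ are continuous functions of finitely many of these numbers, so they converge too. For a large enough interval, the activation satisfies Assumption 1 and all the ratios remain large. Choosing $0<\gamma\le\min_k\gamma_k$ in (S19) completes the proof. ∎
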